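\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\opA}{\mathbf{A}\,}
\newcommand{\opF}{\mathbf{F}\,}
\newcommand{\opG}{\mathbf{G}\,}
\newcommand{\opX}{\mathbf{X}\,}
\newcommand{\opN}{\widetilde{\mathbf{X}}\,}
\newcommand{\opU}{\mathbin{\mathbf{U}}}
\newcommand{\opW}{\mathbin{\mathbf{W}}}
\newcommand{\ACTL}{\mathit{ACTL}^*}

\title{Skeleton Abstraction for Safety Properties:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{skeleton} of a uniform coloured Petri net is obtained by forgetting all colours and guards.
A theorem of Wallner and Wolf states that every $\ACTL$ safety property of the skeleton also holds in the coloured net.
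Under their semantics, in which a deadlock repeats forever, this statement is false for formulas with the next operator.
We give a short, self-contained proof of a corrected version.
It covers all nets if the next operator is absent or is read as weak next.
With syntax and semantics unchanged, it covers exactly those nets and markings for which the original statement is true.
The proof is a single induction that compares two paths up to the first deadlock.
The same induction shows that the skeleton with injected deadlocks preserves all of $\ACTL$, including the next operator, provided that every non-full minimal transition class has a pre-place.
\end{abstract}

\section{Introduction}\label{sec:intro}

The state space of a coloured Petri net $C$ is often too large for model checking, and even its unfolding $U$ may be too large to construct.
Its skeleton $S$ records only the number of tokens on each place.
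Every firing of $U$ can be repeated in $S$, so one may hope that universal temporal properties of $S$ carry over to $U$.
The obstacle is a deadlock caused by unsuitable colours, at which $U$ stops while $S$ moves on.

Wallner and Wolf \cite{ww} identify several situations in which this obstacle can be overcome.
The one result that neither restricts the net nor modifies the skeleton is their safety theorem \cite[Theorem~5.9]{ww}.
Let $\mu(m)$ be the skeleton marking that corresponds to a marking $m$ of $U$.
The theorem asserts that
\begin{equation}\label{eq:transfer}
\mu(m)\models\phi \quad\Longrightarrow\quad m\models\phi
\end{equation}
for every formula $\phi$ built from atomic propositions with $\wedge$, $\vee$, $\mathbf{A}$, $\mathbf{W}$ and $\mathbf{X}$.
Here every deadlock carries a self-loop.
In this generality the assertion fails, already for the net of \cite[Example~1.1]{ww}.

\begin{example}\label{ex:counter}
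Place $p$ holds one red and two green tokens.
The only transition takes three tokens of equal colour from $p$ and puts one token on the empty place $q$.
The initial marking is dead in $U$, but the transition can fire once in $S$.
Each net has a single path, with the following token counts on $(p,q)$:
\[
U:\ (3,0)\,(3,0)\,(3,0)\dots \qquad\qquad S:\ (3,0)\,(0,1)\,(0,1)\dots
\]
The safety property $\opA\opX(p\le1)$ is true in $S$ and false in $U$.
\end{example}

We prove that \eqref{eq:transfer} holds for a safety property $\phi$ in each of three cases: $\phi$ contains no $\mathbf{X}$; every $\mathbf{X}$ is read as weak next, which is true at a deadlock; or every deadlock reachable from $m$ has an image with a self-loop.
If the third condition fails, then \eqref{eq:transfer} fails for a safety property with a single $\mathbf{X}$.
So we recover the original statement for every net and marking for which it is true.

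The proof rests on one observation: \emph{a path has no new suffixes after its first deadlock}.
A path of $S$ therefore has to imitate a path of $U$ only up to that point.
The argument in \cite{ww} uses an abstraction theorem, an induction with separate subcases for $\mathbf{G}$ and $\mathbf{U}$, and a final analysis of finite counterexamples and their continuations.
Ours is one direct induction with one case per operator, and it cites no preservation result.
It also replaces the two results on simulation and stuttering simulation that \cite{ww} imports for its other preservation theorems.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:basic} fixes the notation.
Section~\ref{sec:relations} contains the two lemmas that make up the proof.
Section~\ref{sec:preservation} applies them to nets whose deadlocks remain visible, to safety properties, and to deadlock injection.

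\section{Related work}\label{sec:related}

Vautherin \cite{vautherin} relates the behaviour of a coloured net to that of its skeleton, and Findlow \cite{findlow} characterises the nets whose dead markings stay dead in the skeleton.
Brown and Gurr \cite{browngurr} and Padberg, Gajewsky and Ermel \cite{padberg} transfer temporal properties along morphisms of nets.
The closest work is \cite{ww}, from which we take the setting, the statements to be proved, and the modified skeleton.

The ingredients of our argument are classical.
Matching paths step by step is the standard way to show that simulations preserve $\ACTL$; see Grumberg and Long \cite{grumberglong}.
Bouajjani et al.\ \cite{bouajjani} connect simulation with branching-time safety, and Loiseaux et al.\ \cite{loiseaux} treat fragments of the $\mu$-calculus.
Cutting a path and repeating its last state forever underlies Lamport's definition of safety.
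Alpern, Demers and Schneider \cite{ads} explain the role of stuttering in that definition, and Sistla \cite{sistla} relates safety with stuttering to formulas without the next operator.
Our case for $\mathbf{W}$ is an instance of this idea.
Weak next is familiar from temporal logic on finite paths, see e.g.\ \cite{eisner}.
We claim no new general technique.
Our contribution is the short proof, the exact range of validity of \eqref{eq:transfer}, and the removal of stuttering from deadlock injection.

\section{Basic definitions}\label{sec:basic}

We begin with the nets and their behaviour.

\begin{definition}[Place/Transition Net]
A \emph{P/T net} $[P,T,W,m_0]$ has disjoint finite sets $P$ of places and $T$ of transitions, weights $W:(P\times T)\cup(T\times P)\to\mathbb{N}$, and an initial marking $m_0$.
A \emph{marking} is a map $m:P\to\mathbb{N}$.
It \emph{enables} $t$ if $m(p)\ge W(p,t)$ for all $p$.
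Firing $t$ then leads to the marking $m'$ with $m'(p)=m(p)-W(p,t)+W(t,p)$.
A marking that enables no transition is \emph{dead}, or a \emph{deadlock}.
\end{definition}

\begin{definition}[Reachability Graph, Path]
There is a \emph{step} $m\to m'$ if some firing leads from $m$ to $m'$, or if $m$ is dead and $m'=m$.
The markings and steps form the \emph{reachability graph}, in which we also keep the markings not reachable from the initial one.
A \emph{path} is an infinite sequence $\pi=m_0m_1\dots$ with $m_i\to m_{i+1}$ for all $i$, starting in any marking.
Its \emph{suffix} $m_im_{i+1}\dots$ is written $\pi_i$.
\end{definition}

Every marking has a successor, so every finite sequence of steps extends to a path.

\begin{definition}[Coloured Net, Unfolding, Skeleton]
A (uniform) \emph{coloured net} $C$ has places $P$, transitions $T$, a finite colour set $\chi(p)$ for each place, finite sets $W_C(p,t)$ and $W_C(t,p)$ of variables, and a guard for each transition.
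Initially, each place $p$ holds a finite multiset over $\chi(p)$.
A \emph{firing mode} $g$ of $t$ is an assignment that satisfies the guard and, for every $p$, maps the variables in $W_C(p,t)\cup W_C(t,p)$ into $\chi(p)$.
\begin{itemize}
\item The \emph{unfolding} $U$ has places $[p,c]$ for $c\in\chi(p)$ and transitions $[t,g]$ for the firing modes $g$ of $t$.
The weight $W_U([p,c],[t,g])$ is the number of $x\in W_C(p,t)$ with $g(x)=c$, and likewise for outgoing arcs.
Initially, $[p,c]$ holds the tokens of colour $c$ on $p$.
\item The \emph{skeleton} $S$ has places $P$, transitions $T$ and weights $W_S(x,y)=|W_C(x,y)|$.
Initially, $p$ holds as many tokens as it does in $C$.
\end{itemize}
\end{definition}

The behaviour of $C$ is that of $U$.
From now on, $C$, $U$ and $S$ are fixed.

\begin{definition}[Net Morphism]
A \emph{net morphism} $\mu$ from $U$ to $S$ maps places to places and transitions to transitions such that, for all places $p$ of $S$ and transitions $t$ of $U$,
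\[
W_S(p,\mu(t))=\sum_{\mu(p')=p}W_U(p',t),\qquad W_S(\mu(t),p)=\sum_{\mu(p')=p}W_U(t,p').
\]
It acts on markings by $\mu(m)(p)=\sum_{\mu(p')=p}m(p')$ and must map the initial marking of $U$ to that of $S$.
\end{definition}

The map $[p,c]\mapsto p$, $[t,g]\mapsto t$ is a net morphism, because a firing mode gives each variable exactly one colour.\footnote{In \cite[Definition~3.8]{ww} the weight condition is printed without the sums. They are needed for this map to qualify. We use the condition only to prove that firings are preserved, which is the property stated in \cite[Lemma~3.9]{ww}.}
Outside Section~\ref{subsec:inject}, $\mu$ may be any net morphism from $U$ to $S$.

\begin{definition}[Atomic Proposition]\label{def:atom}
An \emph{atomic proposition} is an inequality $\sum_{p\in P}k_p\,p\le k$ with integers $k_p$ and $k$.
A marking $s$ of $S$ satisfies it if $\sum_p k_p\,s(p)\le k$.
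A marking $m$ of $U$ satisfies it if $\mu(m)$ does.
\end{definition}

In \cite{ww}, a formula is translated to $U$ by replacing each place with the sum of its preimages.
Definition~\ref{def:atom} has the same effect and lets us use one formula for both nets.

\begin{definition}[Syntax and Semantics of $\ACTL$]
Formulas are built from atomic propositions with $\wedge$, $\vee$, $\mathbf{A}$, $\mathbf{X}$, $\mathbf{U}$ and $\mathbf{W}$.
We also admit the \emph{weak next} operator $\widetilde{\mathbf{X}}$.
On a path $\pi=m_0m_1\dots$, atomic propositions are evaluated in $m_0$, the connectives $\wedge$ and $\vee$ have their usual meaning, and
\begin{itemize}
\item $\pi\models\opA\psi$ if every path from $m_0$ satisfies $\psi$;
\item $\pi\models\opX\psi$ if $\pi_1\models\psi$;
\item $\pi\models\opN\psi$ if $m_0$ is dead or $\pi_1\models\psi$;
\item $\pi\models\psi\opU\xi$ if there is an $i$ with $\pi_i\models\xi$ and $\pi_j\models\psi$ for all $j<i$;
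\item $\pi\models\psi\opW\xi$ if $\pi\models\psi\opU\xi$ or every suffix of $\pi$ satisfies $\psi$.
\end{itemize}
A marking satisfies $\phi$ if every path from it does.
A \emph{safety property} is a formula whose only temporal operators are $\mathbf{W}$ and $\mathbf{X}$.
\end{definition}

We treat state formulas as path formulas that depend only on the first marking.
The constants $\mathit{true}$ and $\mathit{false}$ are the propositions $0\le0$ and $0\le-1$.
The remaining operators are abbreviations: $\opF\psi=\mathit{true}\opU\psi$, $\opG\psi=\psi\opW\mathit{false}$, and $\psi\mathbin{\mathbf{R}}\xi=\xi\opW(\psi\wedge\xi)$.

\section{Relations between reachability graphs}\label{sec:relations}

We split the usual definition of simulation into a condition on firings and a condition on deadlocks.

\begin{definition}[Partial Simulation, Simulation]
Consider two P/T nets whose markings interpret the same atomic propositions.
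A relation $\sigma$ from markings of the first to markings of the second is a \emph{partial simulation} if, for all $(m,s)\in\sigma$:
\begin{itemize}
\item[(S1)] $m$ and $s$ satisfy the same atomic propositions;
\item[(S2)] if $m$ is not dead, then $s$ is not dead, and for every step $m\to m'$ there is a step $s\to s'$ with $(m',s')\in\sigma$.
\end{itemize}
It is a \emph{simulation} if, in addition, for all $(m,s)\in\sigma$:
\begin{itemize}
\item[(S3)] if $m$ is dead, there is a step $s\to s'$ with $(m,s')\in\sigma$.
\end{itemize}
\end{definition}

The next lemma contains the only induction on formulas in this paper.

\begin{lemma}[Transfer of Formulas]\label{lem:transfer}
Let $(m,s)\in\sigma$. Then $s\models\phi$ implies $m\models\phi$ if
\begin{itemize}
\item[a)] $\sigma$ is a partial simulation and the only temporal operators in $\phi$ are $\mathbf{W}$ and $\widetilde{\mathbf{X}}$, or
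\item[b)] $\sigma$ is a simulation and $\phi$ is any $\ACTL$ formula.
\end{itemize}
\end{lemma}

\begin{proof}
a) For a path $\pi=m_0m_1\dots$ of the first net, let $n=n(\pi)$ be the position of its first dead marking, or $\infty$ if there is none.
A path $\rho=s_0s_1\dots$ of the second net \emph{follows} $\pi$ if $(m_i,s_i)\in\sigma$ at all positions $i\le n$.
We note three facts.
\begin{itemize}
\item[(F1)] If $(m_0,s_0)\in\sigma$, some path from $s_0$ follows $\pi$: match the first $n$ steps one by one using (S2), and continue arbitrarily.
\item[(F2)] If $\rho$ follows $\pi$ and $i\le n$, then $\rho_i$ follows $\pi_i$, because $n(\pi_i)=n-i$.
\item[(F3)] Every suffix of $\pi$ equals $\pi_i$ for some $i\le n$, because a path never leaves a dead marking.
\end{itemize}
By (F1), it suffices to show that $\rho\models\phi$ implies $\pi\models\phi$ whenever $\rho$ follows $\pi$.
We use induction on $\phi$.
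Atomic propositions are covered by (S1), and the cases $\wedge$ and $\vee$ are immediate.
\begin{itemize}
\item $\phi=\opA\psi$.
By (F1), every path $\pi'$ from $m_0$ is followed by a path from $s_0$.
That path satisfies $\psi$, and so does $\pi'$ by induction.
\item $\phi=\psi\opW\xi$.
Since $\rho\models\phi$, either there is an $i\le n$ with $\rho_i\models\xi$ and $\rho_j\models\psi$ for all $j<i$, or $\rho_j\models\psi$ for all $j\le n$.
By (F2) and induction, the same alternative holds for $\pi$.
The first gives $\pi\models\psi\opU\xi$.
In the second, every suffix of $\pi$ satisfies $\psi$ by (F3).
\item $\phi=\opN\psi$.
If $m_0$ is dead, then $\pi\models\phi$.
Otherwise $n\ge1$, and $s_0$ is not dead by (S2).
So $\rho_1\models\psi$, and $\pi_1\models\psi$ by (F2) and induction.
\end{itemize}

b) Repeat the argument with $n(\pi)=\infty$ for every path.
Now (F1) holds by (S2) and (S3), while (F2) and (F3) are trivial.
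The case $\opX\psi$ follows from (F2) with $i=1$, and the case $\psi\opU\xi$ is the first alternative for $\mathbf{W}$.
\end{proof}

To apply the lemma, we need just one fact about nets.

\begin{lemma}[Net Morphisms are Partial Simulations]\label{lem:morphism}
The pairs $(m,\mu(m))$ form a partial simulation from $U$ to $S$.
\end{lemma}

\begin{proof}
(S1) holds by Definition~\ref{def:atom}.
If firing $t$ leads from $m$ to $m'$, then every place $p'$ of $U$ satisfies
\[
m(p')\ge W_U(p',t)\qquad\text{and}\qquad m'(p')=m(p')-W_U(p',t)+W_U(t,p').
\]
Summing over all $p'$ with $\mu(p')=p$ shows that $\mu(m)$ enables $\mu(t)$ and that firing it leads to $\mu(m')$.
This gives (S2).
\end{proof}

\section{Preservation of properties by the skeleton}\label{sec:preservation}

By Lemma~\ref{lem:morphism}, only (S3) can fail for a net morphism.
We consider the case where it holds (Section~\ref{subsec:lost}), the formulas that do not need it (Section~\ref{subsec:safety}), and a modification of the skeleton that enforces it (Section~\ref{subsec:inject}).

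\subsection{Deadlock-free nets and deadlock preservation}\label{subsec:lost}

\begin{definition}[Lost Deadlock]
A dead marking $d$ of $U$ is \emph{lost} if $\mu(d)\to\mu(d)$ is not a step of $S$.
\end{definition}

In other words, $\mu(d)$ enables some transition, and every transition it enables changes the marking.

\begin{theorem}[Preservation without Lost Deadlocks]\label{thm:lost}
For a marking $m$ of $U$, the following are equivalent:
\begin{enumerate}
\item No lost deadlock is reachable from $m$.
\item Implication \eqref{eq:transfer} holds for every $\ACTL$ formula.
\item Implication \eqref{eq:transfer} holds for every safety property.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1.
The pairs $(m',\mu(m'))$ with $m'$ reachable from $m$ satisfy (S1) and (S2) by Lemma~\ref{lem:morphism}, and (S3) by assumption.
So Lemma~\ref{lem:transfer}\,b) gives 2, which implies 3.

Now let a lost deadlock $d$ be reachable from $m$, and put $s=\mu(d)$.
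The formula
\[
\delta=\bigvee_{p\in P}\bigl(p\le s(p)-1\ \vee\ -p\le -s(p)-1\bigr)
\]
holds in exactly those markings of $S$ that differ from $s$.
As $s\to s$ is not a step, every marking of $S$ satisfies the safety property $\opA\opG(\delta\vee\opX\delta)$.
The marking $m$ does not, because some path from $m$ reaches $d$ and stays there.
So 3 fails.
\end{proof}

Condition 1 holds if no deadlock is reachable, and also if every dead marking has a dead image.
These are the situations of \cite[Sections~5.1 and~5.2]{ww}.

\subsection{Safety properties}\label{subsec:safety}

We can now state the corrected form of \cite[Theorem~5.9]{ww}.

\begin{theorem}[Preservation of $\ACTL$ Safety Properties]\label{thm:main}
Let $\mu$ be a net morphism from $U$ to $S$, let $m$ be a marking of $U$, and let $\phi$ be a safety property.
Then $\mu(m)\models\phi$ implies $m\models\phi$ in each of the following cases:
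\begin{itemize}
\item[a)] $\phi$ does not contain $\mathbf{X}$;
\item[b)] every $\mathbf{X}$ in $\phi$ is read as $\widetilde{\mathbf{X}}$;
\item[c)] no lost deadlock is reachable from $m$.
\end{itemize}
If c) fails, the implication fails for some safety property with a single $\mathbf{X}$.
\end{theorem}

\begin{proof}
Cases a) and b) follow from Lemma~\ref{lem:transfer}\,a) and Lemma~\ref{lem:morphism}.
The rest is Theorem~\ref{thm:lost}, together with the formula in its proof.
\end{proof}

The proof in \cite{ww} assumes that a counterexample is complete once it has reached a deadlock.
For $\mathbf{W}$, this is justified by (F3).
A counterexample to $\opX\psi$, however, may need the self-loop at the deadlock, as in Example~\ref{ex:counter}.
According to the conclusion of \cite{ww}, the implementation treats an LTL formula as a safety property only if it avoids $\mathbf{X}$, $\mathbf{F}$ and $\mathbf{U}$.
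That use is covered by case a).

Formulas with the original $\mathbf{X}$ can still be verified on any skeleton after strengthening them.
Replace each subformula $\opX\psi$ of a safety property $\phi$, from the inside out, by $\psi\wedge\opX\psi$.
The result $\phi^+$ implies $\phi$, as all operators are monotone.
Moreover, $\psi\wedge\opX\psi$ is equivalent to $\psi\wedge\opN\psi$, since $\pi_1=\pi$ when $\pi$ starts in a dead marking.
By case b), $\mu(m)\models\phi^+$ therefore implies $m\models\phi$.

\subsection{Deadlock injection}\label{subsec:inject}

This subsection is not needed for Theorem~\ref{thm:main}.
It shows that Lemma~\ref{lem:transfer} also covers the remaining preservation result of \cite[Section~5]{ww}.
Here $\mu$ is the morphism that forgets colours and firing modes.

\begin{definition}[Minimal and Full Transition Classes \cite{findlow,ww}]
The \emph{input vector} of $t\in T$ is $f(t)=(W_S(p,t))_{p\in P}$, and its \emph{pre-places} are the places $p$ with $W_S(p,t)>0$.
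The \emph{class} $[t]$ consists of all transitions with input vector $f(t)$.
It is \emph{minimal} if $f(t)$ is minimal among the input vectors in the componentwise order.
It is \emph{full} if every marking $m$ of $U$ with $\mu(m)=f(t)$ enables some $[t',g]$ with $t'\in[t]$.
\end{definition}

\begin{definition}[Modified Skeleton \cite{ww}]
Let $P^*$ be the set of pre-places of non-full minimal classes.
The \emph{modified skeleton} $S'$ extends $S$, for each $p\in P^*$, by an initially empty place $\overline{p}$ and a transition $r_p$ that moves one token from $p$ to $\overline{p}$.
For a marking $s$ of $S'$, let $\nu(s)$ be the marking of $S$ obtained by returning the tokens on each $\overline{p}$ to $p$.
Then $s$ satisfies an atomic proposition if $\nu(s)$ does.
\end{definition}

We regard $\mu(m)$ as a marking of $S'$ in which all new places are empty.
Wallner and Wolf relate $U$ and $S'$ by a stuttering simulation \cite[Theorem~5.6]{ww} and deduce from \cite{penczek} that formulas without $\mathbf{X}$ are preserved.
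Stuttering can be avoided, because each firing of an $r_p$ can match one turn of the self-loop at a deadlock of $U$.

\begin{theorem}[Simulation between $U$ and $S'$]\label{thm:inject}
Assume that every non-full minimal class has a pre-place.
Then there is a simulation from $U$ to $S'$ that contains all pairs $(m,\mu(m))$.
Hence every $\ACTL$ formula that holds at $\mu(m)$ in $S'$ holds at $m$ in $U$.
\end{theorem}

\begin{proof}
Let $(m,s)\in\sigma$ if $s=\mu(m)$, or if $m$ is dead and $\nu(s)=\mu(m)$.
In both cases $\nu(s)=\mu(m)$, which gives (S1).
Lemma~\ref{lem:morphism} gives (S2), since the transitions in $T$ do not touch the new places.

For (S3), let $m$ be dead.
If $s$ marks some $p\in P^*$, we fire $r_p$, which leaves $\nu(s)$ unchanged.
Otherwise no $r_p$ is enabled, and we claim that $s$ is dead, so that $s\to s$ is the required step.
Suppose that $s$ enables some $t\in T$.
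Transitions with smaller input vectors are then enabled too, so we may take $[t]$ to be minimal.
This class is full, for otherwise $t$ would have a pre-place in $P^*$, and those places are empty.
Since $f(t)\le\nu(s)=\mu(m)$, removing tokens from $m$ yields a marking $m'\le m$ with $\mu(m')=f(t)$.
By fullness, $m'$ enables a transition of $U$.
Then so does $m$, a contradiction.

The last assertion follows from Lemma~\ref{lem:transfer}\,b).
\end{proof}

A simulation matches paths position by position, so it is a stuttering simulation whose blocks all have length one.
If all minimal classes are full, then $S'=S$, and the proof shows that dead markings have dead images.
This is the sufficiency part of Findlow's criterion \cite{findlow}.

The assumption of Theorem~\ref{thm:inject} fails only if $C$ has transitions without pre-places and none of them has a firing mode.
Such transitions can be deleted without changing $U$.
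The assumption is not stated in \cite{ww}, but it cannot be dropped there either.
Take one empty place $p$ and one transition that has guard $\mathit{false}$, consumes nothing and produces one token on $p$.
Then $U$ stays at token count $0$, while the only path of $S'=S$ has token counts $0,1,2,\dots$
These paths do not match even up to stuttering, and $\opA\opF(-p\le-1)$ is true in $S'$ but false in $U$.

\section{Conclusion}

Comparing paths up to their first deadlock is enough to transfer safety properties from the skeleton to the coloured net, as long as the next operator is absent or weak.
With the next operator of \cite{ww}, all safety properties transfer exactly when no lost deadlock is reachable, and in that case all of $\ACTL$ transfers.
If every non-full minimal class has a pre-place, the same induction shows that deadlock injection is sound for all of $\ACTL$.
A tool that implements it thus has no need to exclude the next operator.

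\end{document}
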